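# Better and Still Natural: Dimension-Free Likelihood Guarantees for Continuous Revision of Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequence $x_0$ can be revised by moving its latent code toward higher predicted outcomes and then decoding. For Lipschitz decoders with $d$ latent dimensions, Mueller, Gifford and Jaakkola (2017) bound the likelihood of the revision from below by a multiple of $p_X(x_0)^{d+1}$. We determine the sharp form of this bound and show that their procedure admits no better exponent. We then give a randomized procedure, using the same trained networks and the same similarity constraint, whose guarantee is linear in $p_X(x_0)$ and assumes no regularity of the decoder. With accurate inference, advancing a fraction $\theta$ along the ascent path loses at most about $\theta H/(1-\theta)$ in expected log-likelihood, where $H$ is the entropy of the data. This trade-off is optimal among all revision procedures. The proofs rest on the maximal ergodic theorem.

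## Introduction

Latent-variable models turn the editing of sentences or proteins into continuous optimization. A useful edit must raise the expected outcome $y(x)=\mathbb E[Y\mid X=x]$, resemble the original, and remain probable under the distribution $p_X$ of natural sequences. The last requirement is delicate, because an optimizer may stop exactly where the decoder behaves unusually.

Mueller et al. (2017), henceforth MGJ, analyze this requirement for their REVISE procedure. Their Theorem 2 assumes an encoder of accuracy $\gamma$ and a decoder that is $L$-Lipschitz on a ball of radius $R+1$. It states that, with high probability, the output $\hat x$ satisfies

$$p_X(\hat x)\ \ge\ \frac{V_d\,(d+1)^d}{(d+2)^{d+1}}\cdot\frac{e^{-R}}{L^d}\,\big[\gamma\,\alpha\,p_X(x_0)\big]^{d+1}. \tag{1}$$

Here $V_d$ is the volume of the unit ball and $\alpha$ sets the size of the search region. Their Theorem 1 is linear in $p_X(x_0)$, but it assumes a bound (A2) on the posterior density of the output. By Bayes' rule, that assumption is itself a lower bound on $p_X(\hat x)$.

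In this work, we first improve (1) for REVISE itself by a factor of at least $e^R(2\pi)^{d^2/2}$, and show that at most a factor $\sqrt e$ remains (Theorem 1). A better exponent therefore requires a different procedure. Our main result (Theorem 2) lowers the exponent from $d+1$ to $1$ and removes the factors $\alpha^{d+1}$, $L^{-d}$ and $e^{-R}$. It needs neither (A2) nor the Lipschitz assumption. The price is that only part of the available outcome gain is guaranteed. Theorems 3–5 quantify this price and show that it cannot be avoided.

## Related Work

To our knowledge, (1) has not previously been improved. Notin et al. (2021) screen latent points by decoder uncertainty and evaluate the results empirically. Brookes et al. (2019) condition a prior on good outcomes, and Prinster et al. (2026) calibrate the risk that an optimized policy violates a constraint. These works do not bound the likelihood of a revision in terms of that of its input. The closest later guarantee we know is Theorem 2 of Tagasovska et al. (2024). It concerns continuous designs learned from matched pairs, and has an additive error involving the Hessian of the data density.

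Several of our ingredients are borrowed. Theorem 1 refines MGJ's argument of integrating over a small ball. Sampling from an upper quantile instead of maximizing is the idea behind quantilizers (Taylor, 2016), and Eikema & Aziz (2020) document how unrepresentative a decoder's mode can be. Weighting an orbit by density times Jacobian comes from nonequilibrium importance sampling (Rotskoff & Vanden-Eijnden, 2019; Thin et al., 2021). We score candidates by ordinary importance weights (Burda et al., 2016).

Our analytic tool is the maximal ergodic theorem (Hopf, 1954; Garsia, 1965). Its consequence at levels near one is known as a Solyanik estimate (Hagelstein & Parissis, 2015; Huang, 2026). What is new here is its use to couple the likelihood of a revision to that of the input, together with the resulting optimal bounds.

## Methods

### Generative Model

We use the model of MGJ. Sequences lie in a countable set $\mathcal X$, the prior is $p_Z=N(0,\mathbf I)$ on $\mathbb R^d$, and the decoder is $p_D(x\mid z)$. The marginal is $p_X(x)=\int p_D(x\mid z)p_Z(z)\,dz>0$, and $p(z\mid x)$ is the true posterior. The encoder $q_E(\cdot\mid x)=N(E(x),\Sigma_x)$ has diagonal covariance with entries in $(0,1]$.

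The outcome predictor $F:\mathbb R^d\to\mathbb R$ is $C^2$ with bounded Hessian. This holds for the tanh networks of MGJ, whatever their weights.

Fix $0<\alpha<(2\pi)^{-d/2}$. Similarity to $x$ is enforced by the ellipsoid $\mathcal C_x=\{z:q_E(z\mid x)\ge\alpha\}$. Put

$$r_\alpha^2=-2\log\big[\alpha(2\pi)^{d/2}\big],\qquad \beta=\Pr(\chi^2_d\le r_\alpha^2).$$

Since $\det\Sigma_x\le1$, the Mahalanobis radius of $\mathcal C_x$ is at least $r_\alpha$, so $q_E(\mathcal C_x\mid x)\ge\beta$. Markov's inequality gives $\beta\ge1/2$ whenever $r_\alpha^2\ge2d$. The main experiments of MGJ have $r_\alpha^2=20000$ and $d\le256$, so there $\beta>0.98$. We write $\bar q(\cdot\mid x)$ for the encoder conditioned on $\mathcal C_x$.

### Proposing Revisions

REVISE computes $\hat z=\operatorname{argmax}_{z\in\mathcal C_{x_0}}F(z)$ and returns $\hat x=\operatorname{argmax}_x p_D(x\mid\hat z)$. Our procedure instead decodes at several random points in the later part of an ascent path.

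Choose a step size $h>0$ with $h\|\nabla^2F\|\le1/2$ everywhere, and let $\psi(z)=z+h\nabla F(z)$. Define the weights

$$w_j(z)=p_Z(\psi^jz)\prod_{i<j}\det\big(\mathbf I+h\nabla^2F(\psi^iz)\big). \tag{2}$$

> **SWEEP Algorithm**
>
> **Input:** sequence $x_0$, fraction $\theta\in(0,1)$, number of candidates $n\ge2$, step limit $m$
>
> **Output:** revised sequence $x^*$
>
> 1. Draw $z_0\sim\bar q(\cdot\mid x_0)$ and put $z_j=\psi^jz_0$ and $w_j=w_j(z_0)$.
> 2. Let $\tau$ be the largest $j\le m$ with $z_0,\dots,z_j\in\mathcal C_{x_0}$.
> 3. Independently for $i=1,\dots,n$:
>    - Draw $U_i$ uniformly from $(\theta,1)$. Let $j_i$ be the least $j$ with $w_0+\dots+w_j\ge U_i(w_0+\dots+w_\tau)$.
>    - Draw $x_i\sim p_D(\cdot\mid z_{j_i})$ and then $\zeta_i\sim\bar q(\cdot\mid x_i)$.
>    - Compute the score $s_i=p_Z(\zeta_i)\,p_D(x_i\mid\zeta_i)/\bar q(\zeta_i\mid x_i)$.
> 4. Return the candidate $x^*$ of largest score, and let $z^*$ be the point from which it was decoded.

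We always have $z^*\in\mathcal C_{x_0}$, which is MGJ's similarity constraint. The cost is $O(m)$ gradients and $d\times d$ determinants, $O(n)$ network passes, and $O(n/\beta)$ Gaussian draws in expectation. SWEEP never evaluates $p_X$. It also avoids the exact most-likely decoding on which (1) relies, a task that is NP-hard for general autoregressive models (see Pachet & Roy, 2026).

## Theoretical Properties of Revision

All proofs are in §S1. Probabilities are over $x_0\sim p_X$ and any randomness in the procedure. We fix $\delta\in(0,1)$ and keep MGJ's labels for their assumptions.

**(A1.i)** There are $\gamma\in(0,1]$ and $\mathcal G\subseteq\mathcal X$ with $p_X(\mathcal G)\ge1-\delta/2$ such that $p(z\mid x)\ge\gamma\,q_E(z\mid x)$ for all $x\in\mathcal G$ and $z\in\mathcal C_x$.

**(A3)** Every $p_D(x\mid\cdot)$ is $L$-Lipschitz on $\{\|z\|\le R+1\}$, where $L\ge1$.

The full assumption (A1) has a second part, which compares the tails of $p_Z$ and $q_Z=\mathbb E\,q_E(\cdot\mid X)$ and holds whenever $p_Z\ge\gamma q_Z$. Our guarantees do not use it, and our counterexamples satisfy it.

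**Theorem 1.** *Assume (A1.i) and (A3). Whenever $x_0\in\mathcal G$ and $\|\hat z\|\le R$, the output of REVISE satisfies*

$$p_X(\hat x)\ \ge\ \frac{V_d}{\sqrt e\,(d+1)L^d}\cdot\frac{[\gamma\,\alpha\,p_X(x_0)]^{d+1}}{p_Z(\hat z)^d}. \tag{3}$$

*For all $d,L,\alpha$ there is a sequence of models satisfying (A1) and (A3), with $\gamma\to1$ and $p_X(\mathcal G)\to1$, in which every $x_0\in\mathcal G$ has $p_X(x_0)\to0$ and the ratio of the two sides of (3) tends to $\sqrt e$.*

Since $p_Z\le(2\pi)^{-d/2}$ and $(\frac{d+2}{d+1})^{d+1}>\sqrt e$, the bound (3) exceeds (1) by a factor of at least $e^R(2\pi)^{d^2/2}$. It holds on the same event on which MGJ derive (1). We leave that event explicit because the $\chi^2$ tail estimate in their Lemma 1, which bounds its probability, omits a factor of $d$. For globally Lipschitz decoders no condition on $\hat z$ is needed.

We now turn to SWEEP. Write $S(x)=-\log p_X(x)$ and $H=\mathbb E\,S(X)$, and set

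$$\omega=\beta\gamma,\qquad c=\frac{n}{(n-1)(1-\theta)}-1 .$$

Thus $c\to\theta/(1-\theta)$ as $n\to\infty$. Let $W$ be the length of any interval that contains $S(X)$ with probability at least $1-\delta/4$. By Markov's inequality, Chebyshev's inequality and a union bound, respectively, one can take

$$W\le\min\Big\{4H/\delta,\ \ 4\sqrt{\operatorname{Var}S(X)/\delta},\ \ \log(4|\mathcal X|/\delta)\Big\}.$$

So $W$ depends only on the data distribution and on $\delta$.

**Theorem 2.** *Assume only (A1.i). For every integer $J\ge1$, with probability at least $1-\delta-\frac c\omega(J-1+\delta)$, the output of SWEEP satisfies*

$$p_X(x^*)\ \ge\ \frac{\omega\delta}{4n}\,e^{-W/J}\;p_X(x_0). \tag{4}$$

*In particular, take $J=\max\{1,\lceil W\rceil\}$, $n=\lceil4J/(\omega\delta)\rceil$ and $\theta=1/n$. Then, with probability at least $1-2\delta$,*

$$p_X(x^*)\ \ge\ \frac{\omega^2\delta^2}{55\,J}\;p_X(x_0). \tag{5}$$

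The decoder may be any measurable conditional distribution. The parameters $d$ and $\alpha$ enter only through $\omega$. Bound (5) describes cautious revisions, while (4) with $J=1$ covers any $\theta<1$ with failure probability $\delta(1+c/\omega)$. In expectation, the dependence on $\theta$ takes a simple form.

**Theorem 3.** *If (A1.i) holds with $\mathcal G=\mathcal X$, then*

$$\mathbb E\Big[\log\frac{p_X(x_0)}{p_X(x^*)}\Big]_+\ \le\ \frac{cH}{\omega}+\log\Big(1+n\,\frac{1-\omega}{\omega}\Big). \tag{6}$$

As $\omega\to1$, this gives $\mathbb E\,S(x^*)\le(1+c)\,\mathbb E\,S(x_0)$. So $1+c\approx1/(1-\theta)$ plays the role of the exponent $d+1$ in (1).

For a sense of scale, MGJ's simulation has $d=128$ and $H\approx26.8$. Even with exact inference, (1) permits a loss of more than $10^6$ nats there, of which about $3400$ come from the exponent on $p_X(x_0)$. In the same idealized limit, (6) with $n=100$ permits about $27$ nats at $\theta=1/2$ and $3.3$ nats at $\theta=1/10$.

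A likelihood bound alone could be met by returning $x_0$, so we also need a guarantee on outcomes. Let $\Delta_j=F(z_{j+1})-F(z_j)$. Let $\Lambda$ be the ratio of the largest to the smallest value of $\Delta_j/w_j$ over $j\le\tau$, with $\Lambda=1$ if $\nabla F(z_0)=0$. These quantities are observed during the run.

**Theorem 4.** *Every run of SWEEP satisfies $F(z^*)\ge F(z_0)$ and*

$$F(z^*)-F(z_0)\ \ge\ \frac{\theta}{\theta+\Lambda(1-\theta)}\big[F(z_{\tau+1})-F(z_0)\big]-\max_{j\le\tau}\Delta_j. \tag{7}$$

*Assume also (A1.i), and that $\Pr(|F(Z)-y(X)|>\epsilon)\le\kappa$ under the model, where $r=n\kappa/(1-\theta)\in(0,1]$. Then, with probability at least $1-\frac\delta2-\frac r\omega\big(2+\log\frac1r\big)$,*

$$\big|\,[y(x^*)-y(x_0)]-[F(z^*)-F(z_0)]\,\big|\le2\epsilon. \tag{8}$$

MGJ's outcome guarantee (their Theorem 3) requires accurate predictions outside a set of probability smaller than $p_X(\hat x)$, together with a uniform invariance condition. Theorem 4 tolerates an exceptional probability of order $\omega\delta(1-\theta)/n$, up to a logarithm. Its hypothesis concerns sampled rather than most-likely decodings, so the two hypotheses are not directly comparable.

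To interpret (7), suppose that $F(z)=\langle u,z\rangle$ with $\|u\|=1$, that $\mathcal C_{x_0}$ is a ball of radius $\rho$, and that the path exits this ball. REVISE gains $\rho$. The bracket in (7) is at least $\rho-\|z_0-E(x_0)\|$, which is typically close to $\rho$ when $r_\alpha^2\gg d$. Moreover, $\log\Lambda\le2\rho|\langle u,z_0\rangle|+2\rho^2$. For small balls and steps, SWEEP thus keeps nearly a fraction $\theta$ of the gain of REVISE.

Our last result shows that the trade-off is optimal and that it separates the two procedures. When $Y\in[0,1]$, say that $x^*$ *closes a fraction $\nu$ of the gap* if $y(x^*)-y(x_0)\ge\nu\,(1-y(x_0))$.

**Theorem 5.** *Fix $d\ge1$, $n\ge2$ and $0<\nu<\theta<1$. In both parts, SWEEP is run with suitable $h$ and $m$.*

*(a) There is a sequence of models, not depending on $\theta$ or $n$, that satisfy (A1) and (A3) with $\mathcal G=\mathcal X$ and $\omega\to1$, and on which SWEEP closes a fraction $\nu$ of the gap with probability tending to one. Every procedure with this property has*

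$$\liminf\ \frac1H\,\mathbb E\Big[\log\frac{p_X(x_0)}{p_X(x^*)}\Big]_+\ \ge\ \frac{\nu}{1-\nu}.$$

*(b) For every $\varepsilon>0$ there are models indexed by $N\to\infty$, satisfying (A1) and (A3) with fixed $\alpha,\gamma,L$, in which the following all hold with probability at least $1-\varepsilon$:*

- *the input has $p_X(x_0)=\Theta(1/N)$;*
- *REVISE returns a sequence of probability $O(N^{-d-1})$;*
- *SWEEP returns a sequence of probability $\Omega(1/N)$ that closes a fraction $\nu$ of the gap.*

Letting $\theta\downarrow\nu$ and $n\to\infty$ in (6) matches the constant in (a) exactly.

## Discussion

The exponent $d+1$ arises because one optimized latent point may sit on a narrow spike of the decoder. Spreading candidates along the ascent path prevents this for most inputs, however the end of the path depends on the input.

The results have several limits.

- The linear bound is for SWEEP. By Theorem 1, it is false for REVISE.
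- A poor encoder (small $\omega$) forces a small $\theta$ and many candidates.
- The gain (7) is measured against the ascent path, not the global maximum over $\mathcal C_{x_0}$. It certifies a true improvement only when it exceeds $2\epsilon$.
- As in MGJ, $p_X$ is identified with the marginal of the model.
- Our counterexamples use general Lipschitz decoders, not recurrent networks of a prescribed size, and we report no experiments.

## References

Brookes, D. H., Park, H., and Listgarten, J. Conditioning by adaptive sampling for robust design. *ICML*, 2019.

Burda, Y., Grosse, R., and Salakhutdinov, R. Importance weighted autoencoders. *ICLR*, 2016.

Eikema, B. and Aziz, W. Is MAP decoding all you need? The inadequacy of the mode in neural machine translation. *arXiv:2005.10283*, 2020.

Garsia, A. M. A simple proof of E. Hopf's maximal ergodic theorem. *Journal of Mathematics and Mechanics*, 14, 1965.

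Hagelstein, P. A. and Parissis, I. Solyanik estimates in ergodic theory. *arXiv:1503.02900*, 2015.

Hopf, E. The general temporally discrete Markoff process. *Journal of Rational Mechanics and Analysis*, 3, 1954.

Huang, K. Solyanik estimates for ergodic flows. *arXiv:2610.41151*, 2026.

Mueller, J., Gifford, D., and Jaakkola, T. Sequence to better sequence: Continuous revision of combinatorial structures. *ICML*, 2017.

Notin, P., Hernández-Lobato, J. M., and Gal, Y. Improving black-box optimization in VAE latent space using decoder uncertainty. *arXiv:2107.00096*, 2021.

Pachet, F. and Roy, P. Hidden biases in conditioning autoregressive models. *arXiv:2604.07855*, 2026.

Prinster, D., Fannjiang, C., Park, J. W., Cho, K., Liu, A., Saria, S., and Stanton, S. Conformal policy control. *arXiv:2603.02196*, 2026.

Rotskoff, G. M. and Vanden-Eijnden, E. Dynamical computation of the density of states and Bayes factors using nonequilibrium importance sampling. *Physical Review Letters*, 122, 2019.

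Tagasovska, N., Gligorijević, V., Cho, K., and Loukas, A. Implicitly guided design with PropEn: Match your data to follow the gradient. *arXiv:2405.18075*, 2024.

Taylor, J. Quantilizers: A safer alternative to maximizers for limited optimization. *AAAI Workshop on AI, Ethics, and Society*, 2016.

Thin, A., et al. NEO: Non equilibrium sampling on the orbits of a deterministic transform. *NeurIPS*, 2021.

# Supplementary Material

## S1. Proofs and Auxiliary Lemmas

We will use the volume of a cone:

$$\int_{\mathbb R^d}\big[a-L\|u\|\big]_+\,du=\frac{V_d\,a^{d+1}}{(d+1)L^d}\qquad(a>0). \tag{9}$$

Two of our examples come from one construction. Start with a model in which $p(z\mid x)\ge\gamma q_E(z\mid x)$ for all $x,z$ and every $p_D(x\mid\cdot)$ is globally $L$-Lipschitz. Given a finite nonempty $\mathcal Z\subset\mathbb R^d$ and an integer $N\ge2$, let

$$b(z)=\big[1/N-L\operatorname{dist}(z,\mathcal Z)\big]_+ .$$

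The *spiked model* has sequences $(x,i)$ for $1\le i\le N$ and one further sequence $x^\dagger$, with decoder

$$p'_D\big((x,i)\mid z\big)=\frac{1-b(z)}N\,p_D(x\mid z),\qquad p'_D(x^\dagger\mid z)=b(z).$$

The sequence $(x,i)$ keeps the encoder of $x$, and $x^\dagger$ is encoded by $p_Z$.

**Lemma 1.** *The spiked model satisfies (A1) and (A3) with constants $(1-1/N)\gamma$ and $L$, for any $\delta\ge2/N$, where $\mathcal G$ omits only $x^\dagger$. Its most likely sequence at each $z\in\mathcal Z$ is $x^\dagger$, and*

$$\Big(1-\frac1N\Big)\frac{p_X(x)}N\le p'_X(x,i)\le\frac{p_X(x)}N,\qquad p'_X(x^\dagger)\le\frac{|\mathcal Z|\,V_d}{(d+1)L^dN^{d+1}}.$$

*Proof.* The displayed bounds follow from $0\le b\le1/N$, $p_Z\le1$ and (9). We also have $p'_X(x^\dagger)\le1/N$.

Bayes' rule gives $p'(z\mid x,i)\ge(1-1/N)\,p(z\mid x)$, which proves (A1.i). Averaging the hypothesis over $x$ gives $\gamma q_Z\le p_Z$. Since $q'_Z\le q_Z+p_Z/N$, we get $(1-1/N)\gamma q'_Z\le p_Z$, which proves the second part of (A1).

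The function $b$ is $L$-Lipschitz, and the other decoder probabilities are $(2L/N)$-Lipschitz. On $\mathcal Z$ we have $b=1/N$, while all other probabilities are at most $(1-1/N)/N$. ∎

### Proof of Theorem 1

Let $a=\gamma\alpha p_X(x_0)/p_Z(\hat z)$. By the choice of $\hat x$, Bayes' rule and (A1.i),

$$1\ge p_D(\hat x\mid\hat z)\ge p_D(x_0\mid\hat z)=\frac{p(\hat z\mid x_0)\,p_X(x_0)}{p_Z(\hat z)}\ge a.$$

Hence $a/L\le1$, and (A3) gives $p_D(\hat x\mid\hat z+u)\ge[a-L\|u\|]_+$ for all $u$. For $\|u\|\le1$,

$$\tfrac12\big[p_Z(\hat z+u)+p_Z(\hat z-u)\big]=p_Z(\hat z)\,e^{-\|u\|^2/2}\cosh\langle\hat z,u\rangle\ \ge\ e^{-1/2}p_Z(\hat z).$$

The cone is symmetric in $u$, so integrating and using (9) gives (3).

For sharpness, start from the model with a single sequence, $q_E=p_Z$ and $\gamma=1$. Let $F(z)=\Phi(\langle z,e_1\rangle)$, where $\Phi$ is the standard normal distribution function, and spike the model at $\mathcal Z=\{r_\alpha e_1\}$. Every $x_0\ne x^\dagger$ has $\hat z=r_\alpha e_1$, $p_Z(\hat z)=\alpha$ and $\hat x=x^\dagger$. As $N\to\infty$, Lemma 1, (9) and the continuity of $p_Z$ show that, in the spiked model,

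$$\gamma\,p_X(x_0)\sim\frac1N,\qquad p_X(x^\dagger)\sim\frac{\alpha V_d}{(d+1)L^dN^{d+1}}.$$

The ratio of the two sides of (3) therefore tends to $\sqrt e$. ∎

### A maximal inequality along ascent paths

We use the following theorem of Hopf (1954); see Garsia (1965) for a short proof.

*Let $T$ be a positive linear operator of norm at most one on $L^1(\mu)$, and let $f\in L^1(\mu)$. Then $\int_\Omega f\,d\mu\ge0$, where $\Omega=\{\sup_{t\ge0}\sum_{j=0}^tT^jf>0\}$.*

From now on $\mu=N(0,\mathbf I)$. For measurable $g:\mathbb R^d\to[0,1]$, define

$$Mg(z)=\sup_{t\ge0}\frac{\sum_{j\le t}w_j(z)\,g(\psi^jz)}{\sum_{j\le t}w_j(z)}.$$

**Lemma 2.** *For $0<\lambda<1$,*

$$\mu(Mg>\lambda)\le\frac1\lambda\int g\,d\mu,\qquad\int_{\{Mg>\lambda\}}(1-g)\,d\mu\le\Big(\frac1\lambda-1\Big)\int g\,d\mu.$$

*Proof.* The map $h\nabla F$ is $\frac12$-Lipschitz, so $\psi$ is an injective $C^1$ map with positive Jacobian determinant. Set $Tf(z)=f(\psi z)\,w_1(z)/p_Z(z)$. By change of variables,

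$$\int|Tf|\,d\mu=\int_{\psi(\mathbb R^d)}|f|\,d\mu ,$$

so $T$ is a positive contraction on $L^1(\mu)$. By induction, $T^jf(z)=f(\psi^jz)\,w_j(z)/p_Z(z)$.

For $f=g-\lambda$, Hopf's set $\Omega$ is therefore $\{Mg>\lambda\}$, and his theorem gives $\mu(\Omega)\le\lambda^{-1}\int_\Omega g\,d\mu$. This implies the first claim. Subtracting $\int_\Omega g\,d\mu$ from both sides gives the second. ∎

Three facts connect this lemma to SWEEP. First, (A1.i) and $q_E(\mathcal C_x\mid x)\ge\beta$ give

$$p_X(x)\,\bar q(z\mid x)\le\omega^{-1}p_Z(z)\,p_D(x\mid z)\qquad(x\in\mathcal G,\ z\in\mathbb R^d). \tag{10}$$

Second, given $(x_0,z_0)$, the index $j_i$ equals $j\le\tau$ with probability at most $w_j/[(1-\theta)\sum_{l\le\tau}w_l]$. Hence

$$\mathbb E\big[g(z_{j_i})\mid x_0,z_0\big]\le\frac{Mg(z_0)}{1-\theta}. \tag{11}$$

Although $\tau$ depends on $x_0$, the right side of (11) does not. This is the purpose of the maximal function.

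Third, integrating over $\zeta_i$ and using (10), respectively, we have

$$\mathbb E[s_i\mid x_i]\le p_X(x_i),\qquad s_i\ge\omega\,p_X(x_i)\ \text{ whenever }x_i\in\mathcal G. \tag{12}$$

**Lemma 3.** *For every $A\subseteq\mathcal G$,*

$$\Pr\big(x_0\in A\text{ and }x_1,\dots,x_n\notin A\big)\le\frac c\omega\Pr(X\notin A).$$

*Proof.* Let $g(z)=\sum_{x\notin A}p_D(x\mid z)$, so that $\int g\,d\mu=\Pr(X\notin A)$. Let $G=\min\{1,Mg/(1-\theta)\}$.

The candidates are independent given $(x_0,z_0)$. By (11), they all miss $A$ with conditional probability at most $G(z_0)^n$. Summing (10) over $x\in A$, the probability in the lemma is at most $\omega^{-1}\int(1-g)\,G^n\,d\mu$.

Now $G^n=\int_0^1nt^{n-1}\mathbf 1\{Mg>(1-\theta)t\}\,dt$. Tonelli's theorem and Lemma 2 give

$$\int(1-g)\,G^n\,d\mu\ \le\ \int_0^1nt^{n-1}\Big(\frac1{(1-\theta)t}-1\Big)dt\cdot\int g\,d\mu\ =\ c\int g\,d\mu.\qquad∎$$

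### Proof of Theorem 2

Let $[u,u+W]$ be the interval defining $W$. For $k=1,\dots,J$, put

$$A_k=\{x\in\mathcal G:S(x)\le u+kW/J\}.$$

Then $\Pr(X\notin A_J)\le3\delta/4$. We exclude three events.

1. Either $x_0\notin\mathcal G$ or $S(x_0)\notin[u,u+W]$. This has probability at most $3\delta/4$.
2. Some $i$ has $s_i>(4n/\delta)\,p_X(x_i)$. By (12) and Markov's inequality, this has probability at most $\delta/4$.
3. Some $A_k$ contains $x_0$ but no candidate. By Lemma 3, this has probability at most $\frac c\omega(J-1+\delta)$.

Outside these events, let $k$ be least with $x_0\in A_k$. Then $u+kW/J\le S(x_0)+W/J$. Some candidate $x_i$ lies in $A_k$, so (12) gives $s_i\ge\omega e^{-W/J}p_X(x_0)$. The winning score is at least $s_i$ and at most $(4n/\delta)\,p_X(x^*)$. This proves (4).

For the stated parameters, $n\ge4$ and $c=(2n-1)/(n-1)^2\le4/n$. Thus $cJ/\omega\le\delta$, and the failure probability is at most $2\delta$. Finally, $n\le5J/(\omega\delta)$, $W/J\le1$ and $20e<55$, which gives (5). ∎

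### Proof of Theorem 3

Let $S_{\min}=\min_{1\le i\le n}S(x_i)$. Lemma 3, applied to the sets $\{x:S(x)\le u\}$, gives

$$\mathbb E[S_{\min}-S(x_0)]_+=\int_0^\infty\Pr\big(S(x_0)\le u<S_{\min}\big)\,du\ \le\ \frac c\omega\int_0^\infty\Pr(S(X)>u)\,du=\frac{cH}\omega.$$

By (12), the ratios $v_i=s_i/(\omega p_X(x_i))$ satisfy $v_i\ge1$ and $\mathbb Ev_i\le1/\omega$. Each is at most $Q=1+\sum_i(v_i-1)$. Therefore

$$\omega e^{-S_{\min}}\le\max_is_i\le\omega\,Q\,p_X(x^*),$$

so $S(x^*)\le S_{\min}+\log Q$, where $\log Q\ge0$. Jensen's inequality gives $\mathbb E\log Q\le\log(1+n(1/\omega-1))$, and (6) follows. ∎

### Proof of Theorem 4

Taylor's theorem gives $\Delta_j\ge\frac34h\|\nabla F(z_j)\|^2$, so $F(z^*)\ge F(z_0)$. If $\nabla F(z_0)=0$, then (7) is trivial. Otherwise no $z_j$ is critical, because $\psi$ is injective and fixes critical points. In that case every $\Delta_j$ is positive.

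Let $j$ be the index of $z^*$, let $\bar w=\sum_{l\le\tau}w_l$, and let $a=\min_{l\le\tau}\Delta_l/w_l$. By construction, $\sum_{l\le j}w_l\ge\theta\bar w$. Hence

$$\sum_{l\le j}\Delta_l\ge a\theta\bar w,\qquad\sum_{j<l\le\tau}\Delta_l\le\Lambda a(1-\theta)\bar w.$$

The first sum is therefore at least a fraction $\theta/(\theta+\Lambda(1-\theta))$ of the total $F(z_{\tau+1})-F(z_0)$. It equals $F(z^*)-F(z_0)+\Delta_j$, which proves (7).

For (8), call a pair $(x,z)$ *bad* if $|F(z)-y(x)|>\epsilon$. Let $g(z)$ be the probability that $(x,z)$ is bad when $x\sim p_D(\cdot\mid z)$, so that $\int g\,d\mu\le\kappa$. By (10), the event that $x_0\in\mathcal G$ and $(x_0,z_0)$ is bad has probability at most $\kappa/\omega\le r/\omega$.

By (10), (11) and Lemma 2, the event that $x_0\in\mathcal G$ and some $(x_i,z_{j_i})$ is bad has probability at most

$$\frac1\omega\int\min\Big\{1,\frac{n\,Mg}{1-\theta}\Big\}\,d\mu\ \le\ \frac1\omega\int_0^1\min\Big\{1,\frac rt\Big\}\,dt=\frac r\omega\Big(1+\log\frac1r\Big).$$

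Outside these two events and $\{x_0\notin\mathcal G\}$, neither $(x_0,z_0)$ nor $(x^*,z^*)$ is bad. This gives (8). ∎

### Proof of Theorem 5

**The base model.** Let $\sigma>0$ be small. Take independent $V\sim N(0,1-\sigma^2)$ and $\xi\sim N(0,1)$. Let $Z$ have first coordinate $Z_1=V+\sigma\xi$ and independent standard normal remaining coordinates, so that $Z\sim p_Z$. The observed sequence encodes the integer $K=\lfloor V/\sigma^2\rfloor$, and the outcome is $Y=F(Z)=\Phi(Z_1)$.

With $a_k=\mathbb E[V\mid K=k]$, use the encoder $N(a_k,\sigma^2)\otimes N(0,\mathbf I_{d-1})$. If $z$ has first coordinate $t$, Jensen's inequality gives

$$\frac{p(z\mid k)}{q_E(z\mid k)}=\mathbb E\Big[\exp\frac{(t-a_k)^2-(t-V)^2}{2\sigma^2}\,\Big|\,K=k\Big]\ge\exp\Big(-\frac{\operatorname{Var}(V\mid K=k)}{2\sigma^2}\Big)\ge e^{-\sigma^2/2}.$$

So (A1) holds with $\mathcal G=\mathcal X$ and $\gamma=e^{-\sigma^2/2}$. Given $Z_1=t$, the variable $V$ is $N((1-\sigma^2)t,\ \sigma^2(1-\sigma^2))$. Hence the decoder is globally Lipschitz with $L=1/\sigma$.

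Choose $\alpha$ so that $r_\alpha=\sigma^{-2}$, and run SWEEP with $h=\sigma$ and $m=\lceil\sigma^{-3/2}\rceil$.

**SWEEP closes the gap.** We prove this for two modifications of the base model at once:

- *Tagging:* append to $K$ a tag that is independent of $Z$ given $K$, and keep the encoder. This changes neither posteriors nor expected outcomes, and it preserves (A1) and (A3).
- *Spiking:* apply Lemma 1 with any $\mathcal Z$ and any $N\ge\sigma^{-2}$.

In this step, limits are taken as $\sigma\to0$ and are uniform over both kinds of modification. We have $\omega\to1$ and $p_X(\mathcal G)\ge1-\sigma^2$.

Since $y(X)$ is the best mean-square predictor of $F(Z)$, we may compare it with the predictor equal to $\Phi(a_K)$ on $\mathcal G$ and to $0$ elsewhere. This gives

$$\mathbb E\big(F(Z)-y(X)\big)^2\le\mathbb E(Z_1-a_K)^2+\sigma^2\le3\sigma^2. \tag{13}$$

In particular, $y(X)$ converges in law to the uniform distribution on $[0,1]$.

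Only the first coordinate $t_j$ of $z_j$ moves. It obeys $t_{j+1}=t_j+h\varphi(t_j)$, where $\varphi=\Phi'$. For $x_0\in\mathcal G$, the point $z_0$ lies at Mahalanobis distance $O_P(1)$ from $E(x_0)$, and $m$ steps add $O(\sigma^{-3/2})=o(r_\alpha)$. Thus $\tau=m$ with probability tending to one.

By (10), $t_0=O_P(1)$. Inside any fixed interval $[-B,B]$, each step has length at least $h\varphi(B)$, and $mh\to\infty$. Therefore $F(z_{\tau+1})\to1$ in probability.

The functions $\varphi$ and $\varphi'(t)=-t\varphi(t)$ are bounded. Hence, uniformly in $t_j$,

$$\log\frac{\varphi(t_{j+1})}{\varphi(t_j)}=h\varphi'(t_j)+O(h^2)=\log\big(1+h\varphi'(t_j)\big)+O(h^2),\qquad\Delta_j=h\,\varphi(t_j)^2e^{O(h)}.$$

The product in (2) now telescopes, giving $w_j=C\varphi(t_j)^2e^{O(mh^2)}$ for $j\le m$, with $C$ independent of $j$. So $\Lambda=e^{O(\sqrt\sigma)}$, and also $\max_j\Delta_j\le h$.

Apply Theorem 4 with $\delta=2\sigma^2$, $\epsilon=\sqrt\sigma$ and $\kappa=3\sigma$, as (13) permits. By (10) and (13), we also have $F(z_0)=y(x_0)+o_P(1)$. Together these give

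$$y(x^*)-y(x_0)\ge\theta\,(1-y(x_0))-o_P(1).$$

Since $\theta>\nu$ and $1-y(x_0)$ is asymptotically uniform, SWEEP closes a fraction $\nu$ of the gap with probability tending to one.

**Part (a).** Call $k$ *high* if $y(k)\ge\nu$ and *low* otherwise. By (13), $\Pr(K\text{ is low})\to\nu$. Give each high $k$ a tag uniform on $\{1,\dots,N\}$, and each low $k$ a constant tag. The entropy $H_K$ of $K$ is finite, so we can choose $N=N(\sigma)$ with $H_K=o(\log N)$. Then

$$H=H_K+\Pr(K\text{ is high})\log N=(1-\nu+o(1))\log N.$$

Any revision that closes a fraction $\nu$ of the gap has $y(x^*)\ge\nu$. It is therefore high, and $S(x^*)\ge\log N$. If $x_0$ is low with index $k$, then $S(x_0)=-\log\Pr(K=k)$. So any procedure that succeeds with probability $1-o(1)$ has

$$\mathbb E[S(x^*)-S(x_0)]_+\ge(\nu-o(1))\log N-H_K.$$

Dividing by $H$ proves (a).

**Part (b).** We may assume $\varepsilon<1$. Every spiked model with $N\ge\sigma^{-2}$ satisfies (A1) with $\gamma=(1-\sigma^2)e^{-\sigma^2/2}$. Fix $\sigma$ so small that, in all these models, $\omega\ge1/2$ and SWEEP closes a fraction $\nu$ of the gap with probability at least $1-\varepsilon/3$.

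Choose a finite set $\mathcal K$ with $\Pr(K\in\mathcal K)\ge1-\varepsilon/4$. Let $\mathcal Z$ consist of the unique maximizers of $F$ on the ellipsoids $\mathcal C_k$ for $k\in\mathcal K$. Spike the base model at $\mathcal Z$ and let $N\to\infty$.

For large $N$, with probability at least $1-\varepsilon/3$, we have $x_0=(k,i)$ for some $k\in\mathcal K$. By Lemma 1, $p_X(x_0)=\Theta(1/N)$ in that case, and REVISE returns $x^\dagger$, which has probability $O(N^{-d-1})$.

Finally, fix $\delta$ with $\delta(1+2c)\le\varepsilon/3$. Lemma 1 gives

$$S(k,i)=\log N-\log\Pr(K=k)+O(1/N),$$

so $W$ stays bounded as $N\to\infty$. Theorem 2 with $J=1$ then gives $p_X(x^*)=\Omega(p_X(x_0))$ with probability at least $1-\varepsilon/3$. A union bound over the three exceptional events completes the proof. ∎
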